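# Raising the singular values of a folding matrix without losing nonnegativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson unfolding problem can be regularized by raising the small singular values of its $m\times n$ folding matrix to a floor $\eta$. This moves the matrix by at most $\eta$ in the operator norm, but it may create negative entries, which the standard EM algorithm does not admit. For the Wicksell problem with the same bins in both spaces, this happens whenever the floor lies strictly between the extreme singular values. We ask how far a nonnegative matrix must be moved to reach the floor and remain nonnegative. For $m\ge n$, the worst-case distance is of order $\eta\min\{n^{1/3},m/(m-n)\}$, up to a factor $\log n$ in the first term. For projection-type approximations of a fixed compact operator, we also give a bound independent of the binnings. In contrast, there are nonnegative square matrices of norm at most one for which an arbitrarily low floor requires a change of fixed size.

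**Key words:** unfolding, EM algorithm, nonnegative matrix, smallest singular value, regularization

## 1 Introduction

Let a Poisson process on $E_0\subset\mathbb R^d$ have intensity $tf$, and suppose that one observes a folded process with intensity $t\mathscr Kf$, where $\mathscr K$ is an integral operator with a nonnegative kernel. Divide $E_0$ into $n$ bins and the observation space into $m\ge n$ bins. The projection-type approximation to $\mathscr K$ is its compression to functions constant in the bins. In the bases of normalized indicators, it is an $m\times n$ matrix $C=[c_{ij}]\ge0$. Inequalities between matrices are always understood entrywise.

With bins of equal size, the counts $n_i$ are modelled as independent Poisson variables with means $t(C\theta)_i$, where $\theta$ is a rescaled histogram of $f$. The likelihood can be maximized by the EM iteration
$$\theta_j\leftarrow\frac{\theta_j}{\sum_i c_{ij}}\sum_i\frac{c_{ij}n_i}{t(C\theta)_i}\tag{1}$$
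(Vardi and Lee (1993)). A penalty term generally destroys this simple form. For that reason, Szkutnik (2000) proposed to regularize the matrix itself. If $C=V\operatorname{diag}(\sigma_i)U^T$, then his formulas (5) and (13) replace $C$ with
$$C_\eta=V\operatorname{diag}(\max\{\sigma_i,\eta\})U^T,\tag{2}$$
where $\eta\asymp n^{-(1/d-\alpha)/2}$ and $0<\alpha<1/d$. All singular values of $C_\eta$ are at least $\eta$, and $\|C_\eta-C\|\le\eta$ in the operator norm.

However, the derivation of (1) treats $tc_{ij}\theta_j$ as a Poisson mean. The usual proofs that the iterates stay nonnegative and that the likelihood increases also use $c_{ij}\ge0$. Nothing in (2) protects these signs. This leads to our question: *can the same floor be reached by a nonnegative matrix at a comparable distance, and if not, how much farther must one go?*

We have not found this question in the literature. Later work on the same estimators uses spline sieves and smoothed EM iterations (eg Szkutnik (2007)). Matrix nearness problems, including stabilization under nonnegativity constraints, are surveyed by Noferini and Poloni (2026).

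The closest quantitative results known to us concern random perturbations of an arbitrary matrix: Gaussian in Sankar et al. (2006), sparse in Shah et al. (2024) and structured in Chenakkod et al. (2026). These perturbations are not restricted in sign. If Gaussian noise is shifted to make it nonnegative, the estimate of Sankar et al. gives the distance $O(\eta n^{3/2}\sqrt{\log n})$ for square matrices. We obtain $O(\eta n^{1/3})$ and prove that the exponent is optimal.

The upper bound starts from the interlacing families of Marcus et al. (2018). We compute the expected polynomial through exterior powers, as in Hall et al. (2018). Related polynomials occur in Gribinski and Marcus (2022) and Marcus et al. (2022). The lower bound combines estimates of Szarek (1990, 1991) with a weighted form of Maurey's empirical method. Gaussian matrices and nets have long been used in this way for Banach–Mazur distances, see Szarek (1990) and Tikhomirov (2019). Friedland (2026) also combines Szarek's estimates with low-rank perturbations.

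Section 2 shows that (2) does destroy nonnegativity and states the main result, Theorem 1. Section 3 deals with bounds that do not depend on the numbers of bins. All proofs are collected in section 4.

## 2 General folding matrices

Singular values are numbered in *increasing* order, $\sigma_1(M)\le\dots\le\sigma_n(M)$. The letters $c$ and $L$ denote positive absolute constants, which may change from line to line.

**Proposition 1:** *Let $C\ge0$ be square, nonsingular and upper triangular, with a positive first row. If $\sigma_1(C)<\eta\le\|C\|$, then $C_\eta$ has a negative entry.*

*Proof:* see section 4.

In the Wicksell problem, a sphere produces sections of all smaller radii and of no larger ones. With the same intervals as bins in both spaces, $c_{ij}>0$ exactly when $i\le j$, and Proposition 1 applies.

One cannot, in general, repair the signs and keep all the singular triples that (2) leaves untouched. Let $C$ be the $3\times3$ upper bidiagonal matrix of ones. A change that preserves its two largest singular triples is a multiple of $vu^T$, where $u,v$ belong to $\sigma_1(C)$. Both vectors alternate in sign, so the entries $(2,1)$ and $(3,1)$ of $vu^T$ have opposite signs, while those of $C$ vanish.

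We therefore retain the floor as the requirement and the operator norm as the measure of distortion. Define the *price of nonnegativity* by
$$\kappa(C,\eta)=\eta^{-1}\min\{\|C'-C\|:\ C'\ge0,\ \sigma_1(C')\ge\eta\}.$$
Without the sign constraint, this quantity would be at most one. Let $\kappa_{m,n}$ be its supremum over all $\eta>0$ and all nonnegative $m\times n$ matrices $C$. We read $m/0$ as $\infty$.

**Theorem 1:** *For all $m\ge n\ge2$,*
$$c\,\min\Big\{\frac{n^{1/3}}{\log n},\ \frac m{m-n}\Big\}\ \le\ \kappa_{m,n}\ \le\ L\,\min\Big\{n^{1/3},\ \frac m{m-n}\Big\}.\tag{3}$$
*Moreover:*

*(a) The upper bound can be achieved with $C'\ge C$.*

*(b) For large $n$ and $m-n\le n/20$, the lower bound is achieved by a matrix whose row and column sums all lie in $[1,7]$.*

*(c) For every sufficiently small $\eta$ and every $n\ge1/\eta$, there is an $n\times n$ matrix $C\ge0$ with such sums and with $\kappa(C,\eta)\ge\eta^{-1/4}$.*

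*Proof:* see section 4.

Let us discuss the role of the surplus $m-n$ of observed bins. For square matrices the worst-case price is $n^{1/3+o(1)}$, and it remains so until the surplus reaches about $n^{2/3}$. Once $m-n\ge n^{2/3}\log n$, the two bounds in (3) agree up to a constant. In particular, as $n\to\infty$, the worst-case price stays bounded if and only if $\liminf m/n>1$.

Part (b) shows that the obstruction is not caused by nearly empty bins. After division by 7, the extremal matrices are substochastic and satisfy conditions B2 and B3 of Szkutnik (2000). Part (c) shows that a polynomial loss can occur at the very floors used in (2).

Theorem 1 concerns the matrix alone. We make no claim about the consistency of estimators based on $C'$, which also depends on how $C'-C$ acts on the true histogram.

## 3 Bounds independent of the binnings

The matrices in the lower bound are specially constructed and have many singular values of order one. For fine discretizations of a fixed compact operator, a better bound may be available.

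**Theorem 2:** *If an $m\times n$ matrix $C\ge0$, $m\ge n$, has at most $p$ singular values greater than $\eta$, then*
$$\kappa(C,\eta)\le L\sqrt{1+p}.$$
*For projection-type approximations to a compact operator $\mathscr K$ with a nonnegative kernel, $p$ may be taken as the number of singular values of $\mathscr K$ greater than $\eta$, whatever the binnings.*

*Proof:* see section 4.

Consider the three examples of Szkutnik (2000), with the floor from (2).

For deconvolution with singular values of order $i^{-s}$, Theorem 2 gives the distance $O(\eta^{1-1/(2s)})$. This tends to zero if $s>1/2$.

For the Wicksell problem, and for any other problem with $d=1$, Theorem 1 gives $O(n^{\alpha/2-1/6})$. This tends to zero if $\alpha<1/3$, even when $m=n$.

For positron emission tomography, $d=2$ and Theorem 1 gives a distance tending to zero if $(m-n)/n^{3/4+\alpha/2}\to\infty$.

In all three cases the distance is $O(\eta)$ when $m\ge(1+\varepsilon)n$ for a fixed $\varepsilon>0$.

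One might hope that, for matrices of bounded norm, a sufficiently low floor can always be reached by a small change, uniformly in the dimension. This is false.

**Theorem 3:** *For every $\eta>0$ there is a square matrix $C\ge0$, of a size depending on $\eta$ and with $\|C\|\le1$, such that every $C'\ge0$ with $\sigma_1(C')\ge\eta$ satisfies $\|C'-C\|>1/56$.*

*Proof:* see section 4.

For these matrices and $\eta\le1$, discarding $C$ altogether and taking $C'=\eta I$ is optimal up to a constant factor.

We do not know whether the logarithm in (3) is needed, or what the exact price is for the Wicksell and tomography operators.

## 4 Auxiliary results and proofs

We write $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for a vector of ones and $J$ for an identity matrix with zero rows appended. Let $N(M,\delta)$ be the number of singular values of $M$ smaller than $\delta$. By the min-max principle,
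$$N(M+E,\delta)\le N(M,\delta+\|E\|),\qquad N(M+E,\delta)\le N(M,\delta)+\operatorname{rank}E.\tag{4}$$

We use three published results.

**F1** (Marcus et al. (2018), Theorems 3.3 and 3.4 and Lemma 3.5 of the arXiv version). Let $H_0,H_1$ be symmetric matrices of order $m+n$, let $P$ be a uniformly random permutation matrix of order $m$, and put $H=H_0+(P\oplus I)H_1(P\oplus I)^T$. The expected characteristic polynomial of $H$ has only real roots. For each $j$, there is a value of $P$ for which the $j$-th largest eigenvalue of $H$ is at most the $j$-th largest root.

**F2** (Szarek (1990, 1991)). There are absolute constants $c_1,c_2>0$ and $0<c_3\le1$ with the following property. If $\Gamma$ is an $r\times r$ matrix with independent $\mathcal N(0,1/r)$ entries and $2\le q\le r/2$, then $c_1q/r\le\sigma_q(\Gamma)\le c_2q/r$ with probability at least $1-L\exp(-c_3q^2)$.

**F3** (a special case of Tropp (2012), Theorem 1.6). Let an $a\times b$ matrix have independent centred entries bounded by $\varepsilon$, whose variances sum to at most $\varepsilon$ in each row and each column. Then its norm exceeds one with probability at most $(a+b)\exp(-3/(8\varepsilon))$.

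The first three lemmas give the upper bounds. They hold for real $m\times n$ matrices, $m\ge n$, with entries of any sign.

**Lemma 1:** *Let $n\ge2$. For every $A$ there is a matrix $Q$, made of $n$ distinct columns of $I_m$, such that*
$$\|(A+Q)x\|\ge\frac{m-n+1}{2m}\|x\|\quad\text{for all }x\perp\mathbf 1 .$$

*Proof:* Put $k=m-n$ and $\delta=(k+1)/(2m)$. Let $\Pi_n$ be the orthogonal projection onto $F_n=\mathbf 1^\perp\subset\mathbb R^n$. With $P$ as in F1, define
$$B=\Pi_mA\Pi_n,\qquad M=B+PJ\Pi_n,\qquad \phi(z)=\mathrm E\det\big((M^TM-zI)|_{F_n}\big).$$
For $x\in F_n$ we have $Mx=\Pi_m(A+PJ)x$. It is thus enough to bound $M$ from below on $F_n$ for one value of $P$.

The symmetric matrix with off-diagonal blocks $M$, $M^T$ and zero diagonal blocks has the form required in F1. Its expected characteristic polynomial is $\pm x^{k+2}\phi(x^2)$. If $\phi>0$ on $[0,\delta^2]$, then this real-rooted polynomial has $n-1$ roots below $-\delta$. By F1, some $M$ then has $n-1$ singular values above $\delta$. Since $M\mathbf 1=0$, this proves the lemma. It remains to show that $\phi>0$ on $[0,\delta^2]$.

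Choose an orthonormal basis $u_1,\dots,u_{n-1}$ of $F_n$ for which the vectors $Bu_i$ are orthogonal. Put $\lambda_R=\prod_{i\in R}\|Bu_i\|^2$, with $\lambda_\emptyset=1$. Expansion in principal minors gives
$$\phi(z)=\sum_{S\subset\{1,\dots,n-1\}}(-z)^{n-1-|S|}\ \mathrm E\Big\|\bigwedge_{i\in S}(Bu_i+PJu_i)\Big\|^2 .$$
Expand the exterior product according to the set $R\subset S$ of factors in which $Bu_i$ is chosen.

The spaces $\bigwedge^lF_m$, $0\le l\le m-1$, are absolutely irreducible and pairwise inequivalent representations of the symmetric group (Fulton and Harris (1991), Proposition 3.12 and Exercise 4.6). The products $\bigwedge_{i\in S\setminus R}Ju_i$ are orthonormal for different $R$. By Schur orthogonality, their images under $P$ have zero mixed second moments, and each image has a second moment matrix proportional to the identity on its exterior power.

Hence the cross terms vanish. With $l=|S\setminus R|$, the set $R$ contributes $\lambda_R\binom{m-1-|R|}{l}\big/\binom{m-1}{l}$. Consequently,
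$$\phi=\sum_R\lambda_R\,\phi_{n-1-|R|},\qquad \phi_j(z)=\sum_{l=0}^j\binom jl\binom{j+k}l\binom{m-1}l^{-1}(-z)^{j-l}.$$
We show that every $\phi_j$ is positive on $[0,\delta^2]$. This is clear for $j=0$.

For $j\ge1$, comparison of consecutive coefficients shows that $\phi_j$ is a positive multiple of ${}_2F_1(-j,m-j;k+1;z)$. By the hypergeometric equation, $y=-\phi_j'/\phi_j$ satisfies
$$z(1-z)y'=z(1-z)y^2-[k+1-(m-2j+1)z]\,y+j(m-j).$$
We have $y(0)=j(m-j)/(k+1)<y_*:=m^2/(k+1)$. If $0<z\le\delta^2$ and $y(z)=y_*$, the right-hand side is at most $m^2/4-3m^2/4+m^2/4<0$. Thus $y$ cannot reach $y_*$ from below in this interval. Since $y$ would tend to $+\infty$ at the first zero of $\phi_j$, there is no such zero. ∎

**Lemma 2:** *If $N(M,\eta)\le1$, then there is $Q\ge0$ with $\|Q\|\le\eta$ and $\sigma_1(M+Q)\ge\eta/12$.*

*Proof:* We may assume that $\sigma_1(M)<\eta/12$. Let $u,v$ be the corresponding right and left singular vectors, and put $M_0=M-\sigma_1(M)vu^T$. Normalizing the larger of the positive and negative parts gives unit vectors $\bar u,\bar v\ge0$ with $|\bar u^Tu|,|\bar v^Tv|\ge2^{-1/2}$. Take $Q=\eta\bar v\bar u^T$.

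Write $x=au+x'$ with $x'\perp u$, and let $y=(M_0+Q)x$. Since $v^TM_0=0$ and $\|M_0x\|\ge\eta\|x'\|$, we obtain in turn
$$\eta|\bar u^Tx|\le\sqrt2\|y\|,\qquad \eta\|x'\|\le(1+\sqrt2)\|y\|,\qquad \eta|a|\le(4+\sqrt2)\|y\|.$$
Thus $\sigma_1(M_0+Q)\ge\eta/6$, and the claim follows. ∎

The next lemma lifts many singular values at once. A signed correction is obtained as the cross term of an entrywise square, and the remaining terms are shown to damage only a fraction of the lifted values.

**Lemma 3:** *If $N(M,\eta)\le p$, then there is $Q\ge0$ with $\|Q\|\le L\eta\sqrt p$ and $\sigma_1(M+Q)\ge\eta/24$.*

*Proof:* We first describe one step. Suppose that $N(M,\eta)=p\ge2$ and fix $0<\varepsilon<1$. Let the $p$ columns of $U$ and $V$ be the right and left singular vectors for the values below $\eta$. Write the rows of $V$ as $a_iv_i^T$ and those of $U$ as $b_ju_j^T$, with $a_i,b_j\ge0$ and unit vectors $v_i,u_j\in\mathbb R^p$. Then $\|a\|^2=\|b\|^2=p$.

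For a Haar distributed orthogonal matrix $O$ of order $p$, put
$$z_{ij}=v_i^TOu_j,\qquad Z_{ij}=a_ib_j(z_{ij}^2-1/p).$$
Since $\mathrm Ez_{ij}^2=1/p$ and $\mathrm Ez_{ij}^4\le3/p^2$, we have $\mathrm E\|Z\|_F^2\le2$. Fix $O$ with $\|Z\|_F^2\le2$. With $\beta=\varepsilon^{-1}\sqrt{8/p}$, define
$$Q_{ij}=\frac\eta\beta\,a_ib_j(\beta+z_{ij})^2\ge0 .$$
Then
$$Q=2\eta VOU^T+\eta\Big(\beta+\frac1{p\beta}\Big)ab^T+\frac\eta\beta Z,\qquad \|Q\|\le6\eta\sqrt p/\varepsilon .$$
In the singular bases of $M$, the first term adds $2\eta O$ to a diagonal block of norm less than $\eta$. Hence $\sigma_1(M+2\eta VOU^T)\ge\eta$. The second term has rank one. The third has at most $2/(\beta\varepsilon)^2=p/4$ singular values above $\varepsilon\eta$. By (4),
$$N(M+Q,(1-\varepsilon)\eta)-1\le p/4\le(p-1)/2 .$$

Repeat this step with $\varepsilon_l=(l+2)^{-2}$, $l=0,1,\dots$, each time for the current matrix and the current threshold, until the count is at most one. The thresholds stay between $\eta/2$ and $\eta$, because $\prod_l(1-\varepsilon_l)=1/2$. If step $l$ is performed, the count at its start is at most $2^{1-l}p$. The norms of the perturbations therefore sum to at most
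$$6\eta\sqrt{2p}\sum_{l\ge0}(l+2)^22^{-l/2}\le L\eta\sqrt p .$$
Lemma 2, applied at the threshold $\eta/2$, completes the proof. ∎

We turn to the lower bound. The next lemma shows that the number of small singular values is stable under perturbations that are small in a suitably weighted norm.

**Lemma 4:** *Let $X=V\Sigma U^T$ be the singular value decomposition of a square matrix, let $\delta>0$ and put $D=\operatorname{diag}(\max\{\sigma_i(X),\delta\})$. If $\tilde X=X+VD^{1/2}WD^{1/2}U^T$, then*
$$N(\tilde X,\delta/2)-9\|W\|_F^2\ \le\ N(X,\delta)\ \le\ N(\tilde X,4\delta)+9\|W\|_F^2 .$$

*Proof:* At most $9\|W\|_F^2$ singular values of $W$ exceed $1/3$. By (4), it suffices to prove the inequalities without the error terms when $\|W\|\le1/3$.

Put $q=N(X,\delta)$ and $S=D^{1/2}(I+W)D^{1/2}$. The difference $S-V^T\tilde XU=D-\Sigma$ has rank $q$ and norm at most $\delta$. Since $\sigma_1(S)\ge2\delta/3$, the first inequality follows.

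Further, $\|(I+W)^{-1}-I\|\le1/2$. If $q\ge1$, the leading $q\times q$ block of $S^{-1}$ thus has all singular values at least $1/(2\delta)$. This gives $\sigma_q(S)\le2\delta$ and $\sigma_q(\tilde X)\le3\delta$. ∎

Let $\mathscr Y$ be the set of nonnegative $2r\times r$ matrices with singular values in $[2,4]$. Let $\mathscr Z_h$ be the set of nonnegative $2r\times r$ matrices with singular values in $[1,5]$ and at most $h$ nonzero entries, all of them integer multiples of $r^{-4}$. For large $r$,
$$|\mathscr Z_h|\le(1+10r^6)^h\le r^{7h}.\tag{5}$$

**Lemma 5:** *Let $r$ be sufficiently large, let $G$ be an $r\times2r$ matrix with $\|G\|\le3$, and let $Y\in\mathscr Y$ and $\delta>0$. Suppose that*
$$T\ge r,\qquad T\ge\sum_{i=1}^r\frac1{\max\{\sigma_i(GY),\delta\}},\qquad T\log^2r\le h\le r^2 .$$
*Then there is $\tilde Y\in\mathscr Z_h$ such that*
$$N(G\tilde Y,\delta/2)-LT^2/h\ \le\ N(GY,\delta)\ \le\ N(G\tilde Y,4\delta)+LT^2/h .$$

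*Proof:* Use the notation of Lemma 4 for $X=GY$, and define
$$a_i=1+(Y\mathbf 1)_i+\|D^{-1/2}V^TGe_i\|,\qquad b_j=1+(Y^T\mathbf 1)_j+\|D^{-1/2}U^Te_j\| .$$
Since $\operatorname{tr}D^{-1}\le T$, we have $\|a\|\le9\sqrt T$ and $\|b\|\le8\sqrt T$. Therefore
$$\sum_{i,j}|Y_{ij}|a_ib_j=a^TYb\le288\,T.\tag{6}$$
The equality in (6) is the essential use of nonnegativity.

Put $\lambda=h/(2400T)$. As $\lambda a_ib_j\le r^2$, we can choose integer multiples $s_{ij}$ of $r^{-4}$ with $1/2\le\lambda a_ib_js_{ij}\le1$. Round each $Y_{ij}$, independently and without bias, to one of the two adjacent multiples of $s_{ij}$. The resulting matrix $\tilde Y$ satisfies
$$\mathrm P(\tilde Y_{ij}\ne0)\le2\lambda Y_{ij}a_ib_j,\qquad \operatorname{Var}\tilde Y_{ij}\le\frac{Y_{ij}}{\lambda a_ib_j}.$$
By (6), its expected number of nonzero entries is at most $h/4$. For $W=D^{-1/2}V^TG(\tilde Y-Y)UD^{-1/2}$, independence gives
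$$\mathrm E\|W\|_F^2\le\sum_{i,j}a_i^2b_j^2\operatorname{Var}\tilde Y_{ij}\le288\,T/\lambda\le LT^2/h .$$
The rounding errors are bounded by $1/\lambda$. By the choice of $a$ and $b$, so are the sums of their variances in each row and column. Hence F3 gives $\mathrm P(\|\tilde Y-Y\|>1)\le3re^{-3\lambda/8}<1/4$ for large $r$.

By Markov's inequality, some outcome has both $\tilde Y\in\mathscr Z_h$ and $\|W\|_F^2\le4LT^2/h$. It remains to apply Lemma 4. ∎

The main tool for the lower bound is the following extension of the upper estimate in F2, which holds for all $Y\in\mathscr Y$ simultaneously.

**Proposition 2:** *There is an absolute constant $L_0$ such that, for every sufficiently large $r$, some $r\times2r$ matrix $G$ has the following properties.*

*(i) The singular values of $G^T$ lie in $[1/3,3]$.*

*(ii) The kernel of $G$ has an orthonormal basis with all coordinates bounded in modulus by $3\sqrt{(\log r)/r}$.*

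*(iii) For all $Y\in\mathscr Y$ and all integers $q$ with $L_0r^{2/3}\log r\le q\le r/2$, we have $N(GY,L_0q/r)\ge q/2$.*

*Proof:* Let $G$ have independent $\mathcal N(0,1/r)$ entries. Property (i) holds with probability tending to one, since the extreme singular values converge to $\sqrt2\pm1$ (Davidson and Szarek (2001)). The same is true of (ii), by a union bound, because each vector of a uniformly chosen orthonormal basis of the kernel is uniform on the unit sphere.

Put $h(q)=c_3q^2/(14\log r)$. For a fixed $\tilde Y\in\mathscr Z_h$, we have $G\tilde Y=\Gamma(\tilde Y^T\tilde Y)^{1/2}$ with $\Gamma$ as in F2. By F2 and (5), with probability tending to one,
$$c_1q/r\le\sigma_q(G\tilde Y)\le5c_2q/r\quad\text{for all }\sqrt r\le q\le r/2,\ \ \tilde Y\in\mathscr Z_{h(q)}.\tag{7}$$
Fix $G$ satisfying (i), (ii) and (7), and take any $Y\in\mathscr Y$. Define
$$\delta_0=r^{-1/3}\log r,\qquad \Lambda=\sup_{\delta\ge\delta_0}N(GY,\delta)/\delta .$$
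For $\delta\ge\delta_0$,
$$\sum_i\frac1{\max\{\sigma_i(GY),\delta\}}=\int_\delta^\infty\frac{N(GY,s)}{s^2}\,ds\le(\Lambda+r)\log r.\tag{8}$$

We first show that $\Lambda\le Lr$. Suppose that $\Lambda\ge L_1r$, where $L_1\ge1$ is a large absolute constant. Choose $\delta\ge\delta_0$ with $N(GY,\delta)\ge\Lambda\delta/2$, and put $q=\lfloor N(GY,\delta)/2\rfloor$. Then $\sqrt r\le\Lambda\delta/5\le q\le r/2$.

Take $T=2\Lambda\log r$ and $h=h(q)$. Since $h/T\ge cr^{1/3}$, Lemma 5 applies. Its error term is at most
$$L\delta^{-2}\log^3r\le Lr\delta\le5Lq/L_1\le q,$$
provided that $L_1$ is large enough. Hence $N(G\tilde Y,4\delta)\ge q$ for some $\tilde Y\in\mathscr Z_{h(q)}$. The lower estimate in (7) gives $c_1q/r<4\delta$, so that $\Lambda<20r/c_1$. In either case, $\Lambda\le Lr$.

Now let $q$ be as in (iii) and put $\delta=11c_2q/r$. By (8), we may apply Lemma 5 with $T=Lr\log r$ and $h=h(q)$. Indeed, for large $L_0$ we have $\delta\ge\delta_0$ and $h/T\ge cr^{1/3}$, and the error term is at most $Lr^2q^{-2}\log^3r\le q/2$. The upper estimate in (7) gives $N(G\tilde Y,\delta/2)\ge q$. Thus $N(GY,\delta)\ge q/2$, which proves (iii) if also $L_0\ge11c_2$. ∎

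*Proof of Proposition 1:* We have $C_\eta=C(I+\Phi)$, where $\Phi=U\operatorname{diag}((\eta/\sigma_i-1)_+)U^T$ is positive semidefinite and nonzero. The matrix $C^TC$ has positive entries, so its leading eigenvector $w$ is positive. Since $\eta\le\|C\|$, we have $\Phi w=0$.

Let $i$ be the largest index with $\Phi_{ii}>0$. All later rows and columns of $\Phi$ vanish, and $(\Phi w)_i=0$ forces $\Phi_{ij}<0$ for some $j<i$. By triangularity, $(C_\eta)_{ij}=c_{ii}\Phi_{ij}<0$. ∎

*Proof of Theorem 1:* For the upper bound and (a), it suffices to find, for every real $m\times n$ matrix $A$, a matrix $Q\ge0$ with
$$\|Q\|\le L,\qquad \sigma_1(A+Q)\ge c\max\{n^{-1/3},(m-n)/m\}.\tag{9}$$
One then takes $A=C/\tau$ and $C'=C+\tau Q$ with a suitable $\tau$.

Lemmas 1 and 2 give $\|Q\|\le2$ and $\sigma_1(A+Q)\ge(m-n+1)/(24m)$. This also settles the case $m>2n$.

For $m\le2n$, put $p=\lfloor n^{2/3}\rfloor$ and apply Lemma 1 to the first $n-p+1$ columns of $A$. We obtain $Q_0\ge0$ of norm one with $N(A+Q_0,p/(2m))\le p$. Lemma 3 now reaches the floor $p/(48m)\ge cn^{-1/3}$ with a further nonnegative perturbation of norm at most $Lp^{3/2}/m\le L$. The better of the two constructions gives (9).

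For the lower bounds, put $k=m-n$. Let $r$ be large, and assume that
$$3r\le n,\qquad k\le r/5,\qquad 0<\tau\le r^{-5/6}.$$
Take $G$ from Proposition 2. Let the columns of the $2r\times r$ matrix $B$ be the basis in (ii), and put $\gamma=1/(3\sqrt{r\log r})$. The entries of $\gamma B$ are then at most $1/r$ in modulus.

With row blocks of sizes $2r$, $n-2r$ and column blocks of sizes $r$, $r$, $n-2r$, define
$$S=\begin{pmatrix}3\tau J&\gamma B&0\\0&0&I\end{pmatrix},\qquad R=\begin{pmatrix}0&\frac2r\mathbf 1\mathbf 1^T&0\\ \frac1{n-2r}\mathbf 1\mathbf 1^T&0&0\end{pmatrix}.$$
Let $C$ be $S+R$ with $k$ rows appended, all of whose entries equal $1/n$. Then $C\ge0$, and its row and column sums lie in $[1,7]$.

Suppose that $C'\ge0$ and $\|C'-C\|\le\tau$. The upper left block of $C'$ equals $\tau Y$, where $Y\ge0$ and $\|Y-3J\|\le1$. Thus $Y\in\mathscr Y$. Let $E$ consist of the first $n$ rows of $C'-C$, and let $E_{21}$ be its lower left block. For $x\in\mathbb R^r$, put
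$$y=-\tau\gamma^{-1}B^TYx,\qquad z=-E_{21}x .$$
Then
$$(S+E)(x,y,z)=\big(\tau(I-BB^T)Yx,\ 0\big)+E(0,y,z).$$
By (i), the norm of this vector is at most $3\tau\|GYx\|+5\tau^2\gamma^{-1}\|x\|$.

Take $q=2k+6+\lceil L_0r^{2/3}\log r\rceil$. For large $r$, we have $q\le r/2$ and $\tau/\gamma\le q/r$. Since $\|(x,y,z)\|\ge\|x\|$, property (iii) gives $N(S+E,L\tau q/r)\ge k+3$. After $k$ zero rows are appended to $S+E$, it differs from $C'$ by a matrix of rank at most $k+2$. By (4),
$$\sigma_1(C')\le L\tau\Big(\frac kr+\frac{\log r}{r^{1/3}}\Big).\tag{10}$$

With $r=\lfloor n/3\rfloor$ and $\eta$ equal to twice the right-hand side of (10), we obtain $\kappa(C,\eta)\ge\tau/\eta$. This proves (b). In the remaining cases, the minimum on the left of (3) is bounded by an absolute constant, and $\kappa(0,\eta)=1$ suffices.

For (c), take $k=0$, $\tau=\eta^{3/4}$ and $r=\lfloor\eta^{-9/10}\rfloor$. The right-hand side of (10) is then $O(\eta^{21/20}\log(1/\eta))$, which is smaller than $\eta$ for small $\eta$. ∎

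*Proof of Theorem 2:* The matrix $C$ is the sum of a matrix of rank at most $p$ and one of norm at most $\eta$. By (4), $N(C+25\eta J,24\eta)\le p$, and Lemma 3 gives the bound. The second statement holds because compression by orthogonal projections cannot increase the number of singular values above $\eta$. ∎

*Proof of Theorem 3:* We construct a matrix whose kernel is spanned by independent signs, whose cokernel is spanned by vectors with disjoint supports, and whose other singular values are bounded away from zero.

Let $k=2^h$, $h\ge1$. For $0\le l\le h$, split $\{1,\dots,k\}$ into consecutive blocks $\Delta$ of length $2^l$. Let $H_l$ be the direct sum, over these blocks, of the spaces $L^2(\{-1,1\}^\Delta)$ with uniform probability measures. Put $H=\bigoplus_lH_l$, and represent operators on $H$ in the basis of normalized indicators of points. Denote by $\chi_{l,i}\in H_l$ the function equal to $x_i$ on the cube whose block contains $i$, and to zero elsewhere. These functions are orthonormal. Let $F$ be their span.

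Let $T$ multiply each Walsh function of degree $s$ by $2^{-s}$. Its kernel on each cube is $\prod_i(1+x_iy_i/2)$, so $T\ge0$. Let $W$ vanish on $H_h$ and map $H_l$ into $H_{l+1}$ by
$$(Wg)_{\Delta\cup\Delta'}(x,y)=g_\Delta(x)+g_{\Delta'}(y),$$
where $\Delta,\Delta'$ are the halves of a block. Then $W\ge0$, $\|W\|\le\sqrt2$, and $W\chi_{l,i}=\chi_{l+1,i}$ for $l<h$. Both $T$ and $W$ preserve the Walsh degree, so they leave $F$ and $F^\perp$ invariant. Define
$$A=T+W/8,\qquad C=\begin{pmatrix}A&I/2\\ I/2&A\end{pmatrix}\ge0 .$$
We have $\|C\|<1.7$. On pairs $(g,\pm g)$, the matrix $C$ acts as $A\pm I/2$. The singular values of $A+I/2$, and those of $A-I/2$ on $F^\perp$, are at least $1/4-\sqrt2/8>1/14$. On $F$ we have $A-I/2=W/8$.

Thus all nonzero singular values of $C$ exceed $1/14$. The vectors $(\chi_{h,i},-\chi_{h,i})/\sqrt2$ form an orthonormal basis of $\ker C$, and the vectors $(\chi_{0,i},-\chi_{0,i})/\sqrt2$ form one of $\ker C^T$. Let $U$ and $V$, respectively, have these vectors as columns.

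Write $|R|$ for the entrywise absolute value of a matrix $R$. We claim that
$$\sigma_1(U^TRV)\le L\,\big\|\,|R|\,\big\|\sqrt{(\log k)/k}.\tag{11}$$
Choose an orthogonal $O$ such that $\operatorname{tr}(O^TU^TRV)$ is the sum of the singular values of $U^TRV$. Let $a_i$ be the largest modulus in row $i$ of $UO$, and let $b_j$ be the norm of row $j$ of $V$. Each row of $V$ has at most one nonzero entry, so the trace is at most $a^T|R|b$. We have $\|b\|^2=k$. For $\xi$ uniform on $\{-1,1\}^k$, Hoeffding's inequality gives $\|a\|^2=\mathrm E\|O^T\xi\|_\infty^2\le L\log k$. This proves (11).

Suppose now that $C'=C+E\ge0$, $\|E\|\le1/28$ and $\sigma_1(C')\ge\eta$. For a unit vector $y\in\ker C^T$, put $x=C'^{-1}y$. Since $y\perp Cx$, we have $\|Ex\|^2=1+\|Cx\|^2$. It follows that $\|x\|\ge28$ and $\|x-UU^Tx\|\le14\|Cx\|\le\|x\|/2$. Hence $\sigma_1(U^TC'^{-1}V)\ge14$.

As $\|C'\|\le2$, the matrix
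$$R=\frac14\sum_{j<s}\big(I-C'^TC'/4\big)^jC'^T$$
is within distance $\eta^{-1}(1-\eta^2/4)^s$ of $C'^{-1}$. Choose $s$, depending on $\eta$ only, to make this distance at most one. Because $C'\ge0$, replacing the minus sign with a plus sign gives an entrywise bound for $|R|$. Thus $\|\,|R|\,\|\le2^s$, and (11) yields
$$13\le L\,2^s\sqrt{(\log k)/k}.$$
This is false for large $k$. For such $k$, the matrix $C/2$ has the required property. ∎
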